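# Hamiltonian Descent for Various-Grained Low-Rank Projection of Gradients: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) introduced the memory-efficient optimizer **ProjFactor**. Their main theorem asserts that a Hamiltonian decreases along its continuous-time dynamics and that bounded solutions approach stationary points. We show that both assertions are false as printed, because the proof uses a cancellation identity that the dynamics need not satisfy. Whenever this identity holds, we prove both assertions from one logarithmic derivative, one product rule and one integration by parts. The proof keeps the original constants, dispenses with LaSalle's principle, and drops one of the three original assumptions. The identity holds for the unmodified optimizer with rank-one sign projections, and for every projection once the update is projected a second time. We also give a brief proof of the companion $O(1/T)$ bound for SGD.

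## 1 Introduction

Optimizer states account for much of the memory needed to fine-tune a large language model. Low-rank gradient projection (Hao et al., 2024; Zhao et al., 2024) reduces this cost by storing a sketch $GP$ in place of the gradient $G$. The VLoRP framework of Wang et al. (2025) reshapes $G$ before sketching it. Its optimizer, ProjFactor, combines sketched momentum with the factored second moment of Adafactor (Shazeer & Stern, 2018).

The main guarantee for ProjFactor is Theorem 4.1 of that paper. Its proof differentiates a kinetic energy with respect to every row and column statistic, recombines the resulting sums, and invokes LaSalle's invariance principle. Most of this work is avoidable. The factored second moment is a product of two scalars divided by a third, so its logarithmic derivative has three terms, each with an immediate bound.

The theorem also needs a correction. Its proof interchanges multiplication by $P^\top$ with entrywise division, and these operations do not commute. **We therefore do not prove the printed statement, which is false.** We prove its conclusions under the identity that the original argument takes from this interchange, and we show that the identity cannot be omitted.

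This paper makes three contributions. (i) It gives a short, self-contained proof of the corrected theorem, for the whole parameter range of the original argument. (ii) It verifies the identity for some unmodified dynamics and, after one extra projection, for every granularity and rank. (iii) It gives counterexamples to both printed conclusions.

## 2 Background

**Various-Grained Low-Rank Projection (VLoRP)** A granularity factor $c$ reshapes an $n\times m$ matrix into an $N\times d$ matrix, where $N=nc$ and $d=m/c$. Reshaping is an isometry, so we regard the loss $\mathcal L$ as a function of $W\in\mathbb R^{N\times d}$ throughout. For a projection matrix $P\in\mathbb R^{d\times r}$, put
$$G=\nabla\mathcal L(W),\qquad G^o=GPP^\top .$$
The memory budget is $\mathcal M=cr$. We call $P$ *Gaussian* if its entries are independent $\mathcal N(0,1/r)$ variables.

**Hamiltonian Descent** This method adds a kinetic energy to the loss so that the cross terms in their derivatives cancel (Maddison et al., 2018). Liang et al. (2024) apply it to subspace optimizers. Nguyen et al. (2025) apply it to Adafactor with momentum, which corresponds to $P=I$.

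Appendix A lists the notation, and Appendix C credits the ideas used in the proofs.

## 3 Theoretical Guarantee for VLoRP with SGD

We first treat the non-adaptive method, which is independent of the main theorem. The following statements are Proposition 3.2 and Theorem 3.3 of Wang et al. (2025). Their proofs are in Appendix B.1.

**Proposition 3.1.** *For Gaussian $P$, we have $\mathbb E G^o=G$ and $\mathbb E\|G^o-G\|^2=\frac{m+c}{\mathcal M}\|G\|^2$.*

**Theorem 3.2.** *Let $\mathcal L$ be $L$-smooth with global minimizer $W^*$. Let $W_{t+1}=W_t-\eta G^o_t$, with an independent Gaussian $P$ at each step and $\eta=\frac{\mathcal M}{(m+c+\mathcal M)L}$. Then for every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|G_t\|^2\le\frac{2}{\eta T}\bigl(\mathcal L(W_0)-\mathcal L(W^*)\bigr).$$

The original proof derives this constant, although its statement has $2\eta/T$. The latter fails for $\mathcal L=\frac12\|W\|^2$, $W_0\neq0$ and $T=1$.

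## 4 Adaptive Optimization with ProjFactor

In this section we describe the dynamics, isolate the cancellation identity, and state the main theorem.

**The Dynamics** Fix $P$, constants $a,b>0$, and $\epsilon\ge0$. The optimizer state consists of a momentum $\mu\in\mathbb R^{N\times r}$ and positive row and column statistics $\rho\in\mathbb R^N$ and $\gamma\in\mathbb R^d$. They evolve by
$$\dot\mu=a(GP-\mu),\qquad \dot\rho_i=b\Bigl(\sum_j (G^o_{ij})^2-\rho_i\Bigr),\qquad \dot\gamma_j=b\Bigl(\sum_i (G^o_{ij})^2-\gamma_j\Bigr).\tag{1}$$
Set
$$s=\sum_i\rho_i,\qquad \hat v_{ij}=\frac{\rho_i\gamma_j}{s},\qquad D_{ij}=\sqrt{\hat v_{ij}}+\epsilon .$$
The ProjFactor update is
$$\dot W=-(\mu P^\top)/D.\tag{2}$$
The differential equation of Wang et al. has $\epsilon=0$, while their Algorithm 1 includes $\epsilon$. We cover both cases.

**The Hamiltonian** The printed kinetic energy contains the quotient $\mu/D$. This is undefined in general, since $\mu$ is $N\times r$ and $D$ is $N\times d$. To cover its natural readings together, fix any $Q\in\mathbb R^{d\times r}$ with $\operatorname{rank}(PQ^\top)=\operatorname{rank}P$, and define
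$$\mu\oslash D=\bigl((\mu Q^\top)/D\bigr)Q,\qquad \mathcal H=\mathcal L(W)+\frac1{2a}\langle\mu,\mu\oslash D\rangle .$$
When $r=d$, the choice $Q=I$ gives the printed formula. The choice $Q=P$ is always available and measures the momentum in the original space.

Equation (13) of Wang et al. cancels the cross terms by asserting that
$$\langle G,\dot W\rangle=-\langle GP,\ \mu\oslash D\rangle.\tag{3}$$
This does not follow from (2), so we state it as a hypothesis.

**Convergence Analysis** The original theorem makes three assumptions (Assumption C.4 there):

- **(A1)** $\dot{\mathcal H}=0$ implies $GP=0$.
- **(A2)** $GP=0$ implies $G=0$.
- **(A3)** $\|G^o_t\|^2\le R\|\rho_t\|$ for all $t$.

Its proof also requires $4a\ge(R+1)b$. We do not need (A1).

**Theorem 4.1.** *Let $\mathcal L$ be $C^1$. Let $(W_t,\mu_t,\rho_t,\gamma_t)_{t\ge0}$ be a $C^1$ trajectory satisfying (1), (3) and (A3), where $4a\ge(R+1)b$. Then:*

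1. *The Hamiltonian satisfies*
$$\dot{\mathcal H}\le-\Bigl(1-\frac{(R+1)b}{4a}\Bigr)\langle\mu,\mu\oslash D\rangle\le0 .$$
2. *If the trajectory and $\dot W$ are bounded, then $G_tP\to0$. If also (A2) holds at the accumulation points of $W_t$, then all of them are stationary points of $\mathcal L$.*

Part 2 makes explicit three conventions of the original proof.

First, convergence means that all accumulation points are stationary, which is what the invariance principle yields. These points form a connected set, so $W_t$ has a single limit if the stationary points are isolated.

Second, (A2) is applied on the limit set, as in the last step of the original proof.

Third, the invariance principle requires a vector field that is continuous on the closure of the bounded orbit. We use only the consequence that $\dot W$ is bounded. For the updates considered here, this is automatic on bounded trajectories when $\epsilon>0$. The next result includes a sufficient condition when $\epsilon=0$.

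**Proposition 4.2.** *Along solutions of (1), identity (3) holds for every loss in each of the following cases:*

*(a) The update is (2), $P$ is square and diagonal, and $Q=I$.*

*(b) The update is (2), $r=1$, $P\in\{\pm1\}^d$, the initial $\gamma_j$ are all equal, and $Q=P/\sqrt d$.*

*(c) $P$ is arbitrary, $Q=P$, and the update is*
$$\dot W=-\bigl((\mu P^\top)/D\bigr)PP^\top.\tag{4}$$

*Moreover, if $r=1$, $P$ has no zero entry and $2a>b$, then $\dot W$ is bounded under either (2) or (4), for every $\epsilon\ge0$.*

Case (a) includes Adafactor with momentum. Case (b) combines the rank that performed best in the main experiments of Wang et al. with the Rademacher sampling of their Appendix D.4. Case (c) covers every configuration $(c,r)$ and stores no additional optimizer state. The proofs are in Appendices B.2 and B.3.

## 5 Counterexamples

In this section we show that neither conclusion survives if (3) is replaced by the printed update (2).

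**Proposition 5.1.** *System (1)–(2) has the following solutions, all with smooth losses.*

*(a) Let $r<d$, $a,b>0$ and $\epsilon\ge0$. For almost every Gaussian $P$, there are a linear loss and a solution satisfying (A1)–(A3), with $R=\sqrt N$, along which $(\mu,\rho,\gamma)$ is constant and $\frac{d}{dt}\mathcal L(W_t)>0$. For $\epsilon=0$, the same happens with some invertible $2\times2$ matrix $P$.*

*(b) There is a bounded solution that satisfies (A1)–(A3) at every time, with $4a>(R+1)b$, and converges to a non-stationary point.*

*(c) There is a periodic solution with $\|G_tP\|\equiv1$ that satisfies every hypothesis of Theorem 4.1 except (3).*

Part (a) refutes Hamiltonian descent under any definition of the kinetic energy as a function of the optimizer state. Part (b) refutes the printed convergence claim. Part (c) shows that imposing (A2) on the limit set does not remove the need for (3). The proofs are in Appendix B.4.

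We read (A1) along the solution under study. If it were required at every state, then taking $\mu=0$ and applying (A2) would force $\mathcal L$ to be constant.

## 6 Conclusion

Once the cross terms cancel, the convergence of ProjFactor reduces to a bound on how fast its denominator can shrink. The cancellation fails for the printed update with Gaussian low-rank projections, and one further projection restores it. Like the original theorem, our ProjFactor results concern a fixed $P$ in continuous time. They do not address the reported experiments, which resample $P$, and we have not tested (4) empirically.

## A Notations

Norms and inner products are Frobenius. Quotients, squares and square roots of arrays are entrywise. A dot denotes a time derivative, and $X_i$ is row $i$ of a matrix $X$.

| Symbol | Symbol in Wang et al. (2025) | Description |
|---|---|---|
| $P$ | $\tilde P$ | projection matrix |
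| $G,\ GP,\ G^o$ | $\tilde G,\ \tilde G^s,\ \tilde G^o$ | gradient, sketch, reconstruction |
| $\mu$ | $\tilde m^s$ | momentum |
| $\rho,\ \gamma,\ \hat v$ | $\tilde v^o_r,\ \tilde v^o_c,\ \hat v^o$ | second-moment statistics |

## B Proof of Theorems

### B.1 Proof of Proposition 3.1 and Theorem 3.2

Entry $(j,k)$ of $PP^\top$ has mean $\delta_{jk}$ and variance $(1+\delta_{jk})/r$. Hence $\mathbb EG^o=G$. For a row vector $g$ along the first axis, summing the variances gives
$$\mathbb E\|gPP^\top-g\|^2=\frac{d+1}{r}\|g\|^2=\frac{m+c}{\mathcal M}\|g\|^2 .$$
By rotation invariance this holds for every $g$. Summing over the rows of $G$ proves the proposition.

It follows that $\mathbb E\|G^o\|^2=\|G\|^2/(\eta L)$. Smoothness then gives
$$\mathbb E[\mathcal L(W_{t+1})\mid W_t]\le\mathcal L(W_t)-\eta\|G_t\|^2+\frac\eta2\|G_t\|^2 .$$
Taking expectations and summing over $t<T$ proves the theorem. ∎

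### B.2 Proof of Theorem 4.1

Put $M=\mu Q^\top$, $F=GPQ^\top$ and $\beta=(R+1)b/2$. Then $\dot M=a(F-M)$ and $\langle\mu,\mu\oslash D\rangle=\sum_{ij}M_{ij}^2/D_{ij}$. Identity (3) reads $\frac{d}{dt}\mathcal L(W_t)=-\langle F,M/D\rangle$.

**Descent.** By (A3), $\|G^o\|^2\le R\|\rho\|\le Rs$, so $\dot s=b(\|G^o\|^2-s)\le(R-1)bs$. Therefore
$$\frac{d}{dt}\log\hat v_{ij}=\frac{\dot\rho_i}{\rho_i}+\frac{\dot\gamma_j}{\gamma_j}-\frac{\dot s}{s}\ \ge\ -b-b-(R-1)b=-2\beta,\tag{5}$$
which gives $\dot D_{ij}\ge-\beta D_{ij}$. In the product rule for $\dot{\mathcal H}$, the terms containing $F$ cancel by (3), leaving
$$\dot{\mathcal H}=-\sum_{ij}\frac{M_{ij}^2}{D_{ij}}\Bigl(1+\frac{\dot D_{ij}}{2aD_{ij}}\Bigr)\le-\Bigl(1-\frac{\beta}{2a}\Bigr)\sum_{ij}\frac{M_{ij}^2}{D_{ij}}.\tag{6}$$
This is part 1.

**Convergence.** On a bounded trajectory, $\mathcal H$ is bounded below and $D_{ij}\le\sqrt{\gamma_j}+\epsilon$ is bounded above. If $\beta<2a$, integrating (6) therefore gives $M\in L^2(0,\infty)$.

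Fix $h>0$ and a smooth $\varphi\ge0$ supported in $(0,h)$ with integral $1$. Since $F=M+\dot M/a$, integration by parts and Cauchy–Schwarz give
$$\int_0^h\varphi(\tau)F_{t+\tau}\,d\tau=\int_0^h\Bigl(\varphi(\tau)-\frac{\varphi'(\tau)}{a}\Bigr)M_{t+\tau}\,d\tau\longrightarrow0\qquad(t\to\infty).\tag{7}$$
The function $F$ is uniformly continuous, because $W$ and $\dot W$ are bounded and $\nabla\mathcal L$ is continuous. For small $h$, the left side of (7) is thus arbitrarily close to $F_t$, uniformly in $t$. Hence $F_t\to0$.

By the rank condition, $PQ^\top$ and $P$ have the same left kernel, so $G_tP\to0$. Every accumulation point therefore satisfies $GP=0$, and (A2) gives $G=0$ there.

**The endpoint $\beta=2a$.** It suffices to show that $M_t\to0$, since (7) then holds again. Put $q_i=\|G^o_i\|^2$ and retain the term $bq_i/\rho_i$ that was discarded in (5). As $\rho_i$ and $q_i$ are bounded, there is a $\delta>0$ with
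$$\dot D_{ij}+\beta D_{ij}\ge\frac{bq_i}{2\rho_i}\sqrt{\hat v_{ij}}+\beta\epsilon\ge\delta q_iD_{ij}.$$
The equality in (6) now shows that $\sum_iq_i\|M_i\|^2$ is integrable. Since $PQ^\top$ and $PP^\top$ have the same left kernel, $\|F_i\|^2\le Cq_i$ for a constant $C$. Thus $\langle M,F\rangle\in L^2(0,\infty)$. Solving $\frac{d}{dt}\|M\|^2=2a(\langle M,F\rangle-\|M\|^2)$ gives
$$\|M_t\|^2=e^{-2at}\|M_0\|^2+2a\int_0^te^{-2a(t-\tau)}\langle M_\tau,F_\tau\rangle\,d\tau .$$
This tends to zero by Cauchy–Schwarz on $[0,t/2]$ and on $[t/2,t]$. ∎

### B.3 Proof of Proposition 4.2

**The identity.** It suffices to check that $\dot W=-(\mu\oslash D)P^\top$. In (a), scaling columns commutes with entrywise division. In (b), all the $\gamma_j$ solve the same equation with the same initial value. So $D_{ij}$ does not depend on $j$, and $(\mu\oslash D)_i=\mu_i/D_{i1}$, which gives the claim. In (c), the claim is (4) itself.

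**The velocity.** Write $P=p$ and $g=Gp$, and let $\Lambda=\frac{d}{dt}+b$. Then (1) gives
$$\Lambda\rho_i=b\|p\|^2g_i^2,\qquad \Lambda\gamma_j=bp_j^2\|g\|^2,\qquad \Lambda s=b\|p\|^2\|g\|^2,$$
$$\Lambda(\mu_i^2)=2a\mu_ig_i-(2a-b)\mu_i^2\le\frac{a^2g_i^2}{2a-b}.$$
For large $C$, the functions $e^{bt}(C\rho_i-\mu_i^2)$ and $e^{bt}(C\gamma_j-s)$ are therefore initially nonnegative and nondecreasing. Hence $\mu_i^2/\hat v_{ij}\le C^2$, which bounds both (2) and (4). ∎

### B.4 Proof of Proposition 5.1

**Part (a).** Let $g$ be a row vector such that $h=gPP^\top$ has no zero entry, and take $\mathcal L(W)=\sum_i\langle g,W_i\rangle$. The constants
$$\mu_i=gP,\qquad \rho_i=\|h\|^2,\qquad \gamma_j=Nh_j^2$$
solve (1) and give $\hat v_{ij}=h_j^2$. With $\sigma=h/(|h|+\epsilon)$, update (2) yields
$$\dot{\mathcal H}=\frac{d}{dt}\mathcal L(W_t)=-N\langle g,\sigma\rangle .$$
Assumption (A2) holds everywhere, and (A3) holds with $R=\sqrt N$. It remains to arrange $\langle g,\sigma\rangle<0$, which also makes (A1) vacuously true.

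Almost surely, $P$ has no zero row, and its column space $V\ne\mathbb R^d$ contains no vector of $\{\pm1\}^d$. The first property lets us choose $g$ as above. Scaling $g$ up makes $\sigma$ arbitrarily close to $\operatorname{sign}h$, so we may assume $\sigma\notin V$. Let $z\ne0$ be the component of $\sigma$ orthogonal to $V$. Replacing $g$ by $g-\lambda z$ preserves $h$ and $\sigma$, and lowers $\langle g,\sigma\rangle$ by $\lambda\|z\|^2$. A large $\lambda$ completes the construction.

For the invertible example, take $\epsilon=0$ and
$$P=\begin{pmatrix}1&0\\2&1\end{pmatrix},\qquad g=(-3,2).$$
Then $h=(1,4)$ and $\langle g,\sigma\rangle=-1$.

**A reduction for (b) and (c).** Take $P=p=(2,1)^\top$, $b=1$ and $\epsilon=0$. Every $W\in\mathbb R^{N\times2}$ is uniquely $x\,(1,1)+y\,(2,1)$ with columns $x,y\in\mathbb R^N$. For smooth $\psi:\mathbb R^N\to\mathbb R$ and $f:\mathbb R^N\to\mathbb R^N$, the loss
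$$\mathcal L=\psi(x)+\langle y,f(x)\rangle$$
has $Gp=f(x)$. Set $y=0$, $\rho=5u$ and $\gamma_j=p_j^2\sum_iu_i$, where $u\in\mathbb R^N$ is positive. Then $\hat v_{ij}=u_ip_j^2$, and (1)–(2) reduce to
$$\dot\mu=a(f(x)-\mu),\qquad \dot u=f(x)^2-u,\qquad \dot x=-\mu/\sqrt u.\tag{8}$$

**Part (b).** Take $N=1$, $a=2$, $f(x)=1-\cos(x/2)$ and $\psi(x)=-\lambda x$. Define $x_t\in(0,\pi]$ by $f(x_t)=e^{-t}$. Substitution shows that (8) holds with
$$\mu_t=2e^{-t},\qquad u_t=2e^{-t}-e^{-2t}=\sin^2(x_t/2).$$
Since $0<f(x_t)^2\le u_t$, assumptions (A2) and (A3) hold at every time, with $R=1$. Along this solution,
$$\mathcal H=-\lambda x+k\bigl(1-\cos\tfrac x2\bigr)\tan\tfrac x4,$$
where $k$ depends only on $Q$. The second term is smooth on $[0,\pi]$, and $\dot x<0$. So for large $\lambda$ we have $\dot{\mathcal H}>0$ throughout, and (A1) holds. However, $W_t\to0$, where $\partial_x\mathcal L=-\lambda\ne0$.

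**Part (c).** Take $N=2$, $a=1$ and $\psi=0$, and put $\omega_t=(\cos t,\sin t)^\top$. With $\omega_t$ in place of $f(x_t)$, the first two equations of (8) are solved by
$$\mu_t=\frac{\omega_{t-\pi/4}}{\sqrt2},\qquad u_{1,2}=\frac12\pm\frac{\cos2t+2\sin2t}{10}>\frac14 .$$
The velocity $w=-\mu/\sqrt u$ satisfies $w_{t+\pi}=-w_t$, so $x_t=\int_0^tw_\tau\,d\tau$ is $2\pi$-periodic. Since $-1\le\dot u_i/u_i<3$,
$$\sqrt{u_1u_2}\,\det(w,\dot w)=\|\mu\|^2+\frac{\mu_1\mu_2}{2}\Bigl(\frac{\dot u_1}{u_1}-\frac{\dot u_2}{u_2}\Bigr)>0 .$$
Also, $w$ lies in the same quadrant as $-\mu$, so it turns exactly once per period. A closed plane curve with positive curvature and turning number one is an embedded convex circle. Hence the prescription $f(x_t)=\omega_t$ is well defined and extends to a smooth map on $\mathbb R^2$.

The resulting periodic solution has $\|G_tp\|=1$, so (A2) holds on its whole orbit. Finally, $\|G^o\|^2=5=s\le\sqrt2\|\rho\|$, so (A3) holds with $R=\sqrt2$, and $4a>(R+1)b$. ∎

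## C Related Works

### C.1 Hamiltonian Analyses of Adaptive Optimizers

Energy functions for continuous-time Adam appear in Belotto da Silva & Gazeau (2020) and Barakat & Bianchi (2021). Apart from Wang et al. (2025), the closest precursor of part 1 of Theorem 4.1 is Proposition 1 of Nguyen et al. (2025). It introduces the Adafactor Hamiltonian and expands its derivative directly. The closest precursor of part 2 is the convergence theorem of Liang et al. (2024), which uses LaSalle's principle and an assumption like (A1). Liang et al. also explain the cancellation through the adjointness of $P$ and $P^\top$, and update (4) restores that structure.

In our proof, line (5) replaces the row and column computations in equations (14)–(15) of Wang et al. Line (7) replaces both the invariance principle and (A1). It also applies when $\epsilon=0$ and $\hat v\to0$, where the vector field is singular.

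### C.2 Logarithmic Derivatives and Barbălat's Lemma

Heredia (2024) analyzes a model of Adam by bounding the logarithmic derivative of a scalar gain and applying Barbălat's lemma. Line (5) applies the same idea to each entry of the factored denominator. The local averaging in (7) is a standard device, in the spirit of the direct proof of Barbălat's lemma by Farkas & Wegner (2016). The velocity bound in Appendix B.3 adapts the usual comparison between Adam's two moments.

### C.3 Projected and Sketched Gradients

Appendix B.1 follows the standard argument for random-direction methods (Nesterov & Spokoiny, 2017; Kozak et al., 2020), and we claim no novelty for it. Helcig & Alistarh (2026, Remark 7) note, in a different setting, that coordinatewise scaling moves a projected direction out of its subspace. The same effect drives the low-rank counterexamples in Proposition 5.1.
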